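# Kernel clustering: when does density equalization work?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel K-means with a small bandwidth tends to isolate the density mode. Marin, Tang, Ben Ayed and Boykov proposed density equalization as a remedy, and argued that it makes kernel K-means equivalent to normalized cut. We determine when this is true for the global optimum on $n$ random points in dimension $N\ge2$. With inverse-density weights, exact or estimated, it is true for bandwidths $\sigma\gg n^{-1/(N+1)}$. Below that scale one cluster collapses onto the densest or the sparsest location, according to the sign of an explicit constant, although normalized cut remains consistent. With exact weights, deleting the diagonal of the kernel matrix repairs this down to the connectivity scale if $N\ge3$. In the plane it does not. There is a sharp critical bandwidth of order $(\log n)^{3/4}/\sqrt n$, and we find the limiting criterion everywhere above it. In particular, on perfectly uniform planar data, kernel K-means collapses once the bandwidth drops to $\sqrt{2\pi}$ times the $\infty$-Wasserstein distance between the sample and its distribution.

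## 1 Introduction

Shi and Malik [2] noticed that average association, which is the kernel K-means criterion, prefers small tight clusters. Marin et al. [1] explained this by comparing the criterion with a continuous Gini impurity, whose optimum isolates the density mode as in a theorem of Breiman [3]. They proposed to remove the bias by *density equalization*, through weights $w_p=1/\rho_p$ or through adaptive kernels. Equalization makes the node degrees nearly constant. They concluded that average association, average cut and normalized cut then become equivalent.

That conclusion depends on how nearly constant the degrees are. The cut contributes only a fraction of order $\sigma$ to the association, so a very small degree imbalance can outweigh it. Sampling always leaves some imbalance, and the optimizer is free to exploit it.

We find that the residual imbalance acts in two ways.

- Its *mean* is a multiple of $1/(n\sigma^N\rho)$. This restores a density bias when $\sigma\ll n^{-1/(N+1)}$ (Theorem 1).
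- Its *fluctuation* matters in the plane even when the mean is constant. A rough cluster boundary can collect excess points at every scale. This lowers the effective cost of the boundary, which vanishes at a critical bandwidth (Theorem 2).

Section 2 reduces the discrete criterion to a continuous one. Sections 3 and 4 state and prove the two theorems. Section 5 supplies the analysis of planar noise.

### 1.1 Weighted kernel K-means

Let $X_1,\dots,X_n$ be independent with a smooth positive density $\rho$ on the torus $\mathbb T=\mathbb R^N/\mathbb Z^N$, $N\ge2$, and let $\mu_n$ be their empirical measure. Working on the torus separates density effects from boundary effects. Let $k_\sigma$ be the periodized Gaussian density with covariance $\sigma^2I$, where $\sigma=\sigma_n\to0$. Put
$$A_{pq}=k_\sigma(X_p-X_q),\qquad L=\log n,\qquad n_\sigma=n\sigma^N,\qquad \tau=1/\sqrt{2\pi}.$$

Given weights $w_p>0$, let $\nu$ be the probability measure with masses $\nu_p\propto w_p$ at the data points. As in the theorems of [1, 3], we consider two clusters. Weighted kernel K-means maximizes
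$$\mathsf{AA}(S)=\frac{\sum_{p,q\in S}\nu_p\nu_qA_{pq}}{\nu(S)}+\frac{\sum_{p,q\notin S}\nu_p\nu_qA_{pq}}{1-\nu(S)}.$$
Define the degrees $d_p=\sum_qA_{pq}\nu_q$, their mean $\bar d=\sum_p\nu_pd_p$, and the *imbalance measure* $\eta=(d-\bar d)\nu$. Put
$$m=\nu(S),\qquad P_n(S)=\frac1{\tau\sigma}\sum_{p\in S,\,q\notin S}\nu_p\nu_qA_{pq},\qquad U_n(S)=\frac{\eta(S)}{\tau\sigma}.$$
The first numerator in $\mathsf{AA}$ equals $\bar dm+\tau\sigma(U_n-P_n)$, and $\eta(\mathbb T)=0$. Hence $\mathsf{AA}=2\bar d-\tau\sigma F_n$, where
$$F_n(S)=\frac{P_n(S)-(1-2m)\,U_n(S)}{m(1-m)}.\tag{1}$$
Average cut is (1) without $U_n$. Since (1) is invariant under complementation, we take $m\le1/2$.

Write $P(E)$ for perimeter and $TV(u)$ for total variation. Let $F$ be a functional on sets $E\subset\mathbb T$ with $0<|E|\le1/2$.

- The clustering *converges to* $F$ if $\min F_n\to\min F$ and, for optimal clusters $S_n$, every weak limit point of $1_{S_n}\nu$ is $1_E\,dx$ for a minimizer $E$ of $F$.
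- The clustering *collapses* if $\nu(S_n)\to0$ for all optimal $S_n$. Our weights are comparable to each other, so this means $|S_n|=o(n)$.

All limit statements about random data are in probability: each subsequence has a further subsequence along which they hold almost surely. We may therefore treat estimates that hold in probability as deterministic.

### 1.2 Related criteria and known results

García Trillos et al. [4] proved that balanced graph cuts converge to continuum cuts. For equalized data the limit is
$$F_0(E)=\frac{P(E)}{|E|(1-|E|)}.$$
In the plane their proof required $\sigma\gg L^{3/4}/\sqrt n$, the matching scale of Leighton and Shor [6, 7]. Müller and Penrose [5] showed that $n_\sigma\gg L$ suffices. Theorem 2 shows that the condition they removed for cuts is necessary for kernel K-means. We know of no earlier consistency theorem or threshold for equalized kernel K-means with vanishing bandwidth.

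The planar problem belongs to the study of perimeter competing with white noise. Ding and Wirth [8] found the exponent $4/3$ in the random field Ising model. Otto, Palmieri and Wagner [9] obtained a sharp constant for a linearized model. Sharp asymptotics for the white-noise isoperimetric ratio and for min-max matching are the subject of [10, 11], and we claim no priority for the existence of the matching constant $\kappa$ below.

We need a version of these results with a prescribed interface and a variable noise strength, and Section 5 proves it directly. Its ingredients (separation of scales, concentration with union bounds, and anisotropic scaling) have precedents in [6, 8, 9].

## 2 Reduction to a continuous criterion

Assume $n_\sigma/L\to\infty$. Set
$$M=\min\{L,\ (n_\sigma/L)^{1/(4N)},\ \sigma^{-1/4}\},\qquad R=M\sigma,$$
and tile $\mathbb T$ by cubic cells of side $r\in[\sigma/(2M),\sigma/M]$. This section is deterministic. It assumes that
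$$\max_{\text{cells }c}\big|\nu(c)/r^N-1\big|\to0,\qquad M^2\max_p|d_p-\bar d|\to0.\tag{2}$$

Fix a smooth radial probability density $\varphi$ supported in the unit ball, and write $\varphi_a=a^{-N}\varphi(\cdot/a)$. Define
$$\zeta_n=\frac{\eta*\varphi_R}{\tau\sigma},\qquad \|g\|_*=\sup\Big\{\int ug:\ \int u=0,\ TV(u)\le1\Big\}.$$
Then $\int\zeta_n=0$, $\|g\|_*\le C\|g\|_\infty$ and $\|\operatorname{div}v\|_*\le\|v\|_\infty$.

### 2.1 From clusters to functions and back

We combine cell averaging, as in [5], with the mollification argument for nonlocal perimeters [16]. The estimates have to be uniform over all clusters, because the relevant ones can be rough.

**Lemma 1.** *(a) To each $S$ with $m\le1/2$ there corresponds a smooth $u:\mathbb T\to[0,1]$ such that, uniformly in $S$,*
$$TV(u)\le(1+o(1))P_n(S),\qquad U_n(S)=\int u\zeta_n+o(1)P_n(S),\qquad\int u(1-u)\le CR\,P_n(S).$$
*Also $\int ug=\int_Sg\,d\nu+o(m)$ for each fixed continuous $g$, and*
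$$m\le C(m^{1/N}+R)\,P_n(S).\tag{3}$$

*(b) If sets $E_n$ have bounded perimeters, there are $S_n$ with*
$$P_n(S_n)\le P(E_n)+o(1),\qquad U_n(S_n)=\int_{E_n}\zeta_n+o(1),\qquad\nu(S_n)=|E_n|+o(1).$$

*Proof.* Let $k^-(z)$ and $k^+(z)$ be the infimum and supremum of the unperiodized Gaussian within distance $2\sqrt N r$ of $z$. For unit vectors $e$ we have $\int k^\pm(z)|z\cdot e|\,dz=(2+o(1))\tau\sigma$.

Put $D(S,u)=\int|1_S-u*\varphi_R|\,d\nu$. By (2),
$$\Big|U_n(S)-\int u\zeta_n\Big|\le o(1)\,\frac{D(S,u)}{MR}.\tag{4}$$
We also use $\sum_cr^N\operatorname{osc}_c(u*\varphi_R)\le Cr\,TV(u)$, which follows from $|\nabla(u*\varphi_R)|\le|\nabla u|*\varphi_R$.

(a) Let $f=\nu(S\cap c)/\nu(c)$ on each cell $c$, and let $u=f*\varphi_R$. The claim about $\int ug$ is immediate. By (2),
$$I:=\int_{\mathbb R^N}k^-(z)\int_{\mathbb T}f(x)(1-f(x+z))\,dx\,dz\le(1+o(1))\,\tau\sigma P_n(S).$$
For $a,b\in[0,1]$ we have $a(1-b)+b(1-a)\ge\max\{|a-b|,\,a(1-a)\}$. Writing $\omega(z)=\|f(\cdot+z)-f\|_1$, we obtain
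$$\int k^-\omega\le2I,\qquad\int f(1-f)\le CI.$$
Since $\omega$ is subadditive, $\omega(z)\le C(1+|z|/\sigma)I$. Hence $\|u-f\|_1\le CMI$ and $\|\nabla^2u\|_1\le CMI/R^2$. The bound on $\int u(1-u)$ follows.

Integrating $\omega(z)\ge\|z\cdot\nabla u\|_1-|z|^2\|\nabla^2u\|_1$ against $k^-$ gives
$$(1+o(1))\,\tau\sigma\,TV(u)\le I+CI/M,$$
which is the first claim. Next,
$$D(S,u)\le C\int f(1-f)+C\|f-u*\varphi_R\|_1+Cr\,TV(u)\le CR\,P_n(S),$$
so (4) gives the second claim.

Finally, $\bar f=\int f=(1+o(1))m$. The Hölder and Sobolev inequalities give
$$\bar f-\bar f^2=\int f(1-u)+\int f(u-\bar f)\le CR\,P_n(S)+C\bar f^{1/N}TV(u).$$
This proves (3).

(b) Write $E=E_n$. For $y\in[0,r)^N$, let $E^y$ be the union of the cells $z+[0,r)^N$ with $z+y\in E$, and let $S^y$ be the data in $E^y$. The average of $\tau\sigma P_n(S^y)$ over $y$ is at most
$$(1+o(1))\,r^N\sum_{z\in r\mathbb Z^N}k^+(z)\,|E\setminus(E-z)|\le(1+o(1))\,\tau\sigma P(E),$$
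because $|E\setminus(E-z)|\le\frac12\int|z\cdot\nabla1_E|$. The average of $|E^y\triangle E|$ is at most $CrP(E)$, so that of $D(S^y,1_E)$ is at most $CR\,P(E)$. Some $y$ therefore satisfies
$$P_n(S^y)+D(S^y,1_E)/(MR)\le(1+o(1))P(E).$$
Now use (4), $MR\to0$, and $\nu*\varphi_R=1+o(1)$. ∎

### 2.2 Conditions for convergence and for collapse

**Lemma 2.** *Suppose that $\|\zeta_n\|_*\le C$, and that $\int u\zeta_n\le(1-c)TV(u)+C\int u$ for some $c>0$ and all $u\ge0$. Suppose also that for each $E$ of finite perimeter with $0<|E|\le1/2$,*
$$\liminf\Big(TV(u_n)-(1-2|E|)\int u_n\zeta_n\Big)\ge G(E)$$
*whenever $u_n\to1_E$ in $L^1$ with bounded variation, and that the limit equals $G(E)$ for some such sequence of indicator functions. Then the clustering converges to $F(E)=G(E)/(|E|(1-|E|))$.*

*Proof.* Lemma 1(b) gives $\limsup\min F_n\le\inf F$. Lemma 1(a) gives $F_n(S)\ge\frac c2P_n(S)/m-C$. For optimal $S_n$, therefore, $P_n(S_n)/m$ is bounded, and (3) bounds $m$ away from zero.

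The corresponding $u_n$ are bounded in $BV$. Every limit point is an indicator $1_E$, and along the same subsequence $1_{S_n}\nu\to1_E\,dx$. The hypothesis gives $F(E)\le\liminf F_n(S_n)$ along that subsequence. ∎

With $U_n$ omitted, this proof shows that average cut converges to $F_0$ under (2). So does normalized cut, since the degrees are $(1+o(1))\bar d$.

**Lemma 3.** *If $\min F_n\to-\infty$, the clustering collapses.*

*Proof.* Suppose instead that optimal clusters $S$ have $m\ge m_0>0$ along a subsequence. Put $g=-F_n(S)\to\infty$ and $a=m_0/8$. Then $(1-2m)U_n(S)-P_n(S)=gm(1-m)>0$, so $m<1/2$. Multiplying by $(1-2a)/(1-2m)\ge1$ gives
$$(1-2a)U_n(S)-P_n(S)\ge gm\,\frac{(1-m)(1-2a)}{1-2m}\ge gm(1+m/2).$$
A fixed grid cuts $S$ into pieces $S^i$ of masses $m_i\le a$. By (2), $\sum_iP_n(S^i)\le P_n(S)+C(m_0)$. For large $n$, some piece thus has $(1-2a)U_n(S^i)-P_n(S^i)>gm_i$. Then $U_n(S^i)>0$ and $F_n(S^i)<-g$, a contradiction. ∎

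To estimate $\|\cdot\|_*$ we will use the field $\Gamma=\nabla\Delta^{-1}(\varphi_R-1)$ on $\mathbb T$. For every measure $\pi$,
$$\pi*\varphi_R-\pi(\mathbb T)=\operatorname{div}(\pi*\Gamma),\qquad|\Gamma(x)|\le C(|x|+\sigma)^{1-N}.\tag{5}$$
The square of this bound has integral at most $C\sigma^{2-N}$ if $N\ge3$, and at most $CL$ if $N=2$.

## 3 Density biases of adaptive weights

We now take the weights proposed in [1], namely $w_p=1/\hat\rho(X_p)$. Here $\hat\rho=\mu_n*k_{h\sigma}$ is the Parzen estimate with a fixed bandwidth ratio $h\in(0,\infty)$. The choice $h=1$ gives inverse degrees. We let $h=\infty$ denote the exact weights, $\hat\rho=\rho$. Define
$$\Lambda(h)=(2\pi)^{-N/2}\Big[1-\frac2{(1+h^2)^{N/2}}+\frac1{(1+2h^2)^{N/2}}-\frac{1-2^{-N/2}}{h^N}\Big].$$
This function is strictly increasing, and $\Lambda(1)<0<\Lambda(\infty)$. Let $h_*$ be its zero. For $N=2$, $h_*\approx1.12$.

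**Theorem 1 (adaptive weights).** *Let $h\ne h_*$ and $n_\sigma/L^2\to\infty$. Put $V=1/\rho-\int1/\rho$, and suppose that*
$$\lambda_n:=\frac{\Lambda(h)}{\tau\,n\sigma^{N+1}}\to\lambda\in[-\infty,\infty].$$

*(a) If $\lambda$ is finite, the clustering converges to*
$$F(E)=\frac{P(E)-\lambda(1-2|E|)\int_EV}{|E|(1-|E|)}.$$
*In particular, it has the same limit $F_0$ as normalized cut when $n\sigma^{N+1}\to\infty$.*

*(b) If $n\sigma^{N+1}\to0$ and $\rho$ is not constant, the clustering collapses. All but a vanishing fraction of the small cluster lies in any given neighborhood of $\arg\max\rho$ if $h<h_*$, and of $\arg\min\rho$ if $h>h_*$.*

Thus inverse degrees bring back Breiman's bias, while the true density produces the opposite bias. The theorem follows from the next lemma.

**Lemma 4.** *Under these assumptions (2) holds, and*
$$\zeta_n=\lambda_nV+e_n+\operatorname{div}v_n,\qquad\|e_n\|_\infty=o(1+|\lambda_n|),\qquad\|v_n\|_\infty\to0.$$

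*Proof.* Use the unnormalized quantities $\nu'=\mu_n/\hat\rho$, $d'=k_\sigma*\nu'$ and $\eta'=(d'-1)\nu'$. By Bernstein's inequality on a polynomially fine net, $\hat\rho/\rho$ and $k_\sigma*(\mu_n/\rho)$ are uniformly $1+O(\sqrt{L/n_\sigma}+\sigma^2)$. Hence so is $d'$. The cell counts concentrate because $nr^N\gg L$. This proves (2), and also $\nu'(\mathbb T)\to1$.

*The mean.* Let $W=\rho/\hat\rho$. Write $\mathbb E_x$ for expectation given $X_1=x$, and $\mathbb E_{xy}$ given also $X_2=y$. The measure $\mathbb E\eta'$ has density
$$e(x)=t\,k_\sigma(0)\,\mathbb E_xW(x)^2+\frac{n-1}n\int k_\sigma(x-y)\,\mathbb E_{xy}[W(x)W(y)]\,dy-\mathbb E_xW(x),$$
where $t=1/(n\rho(x))$.

For finite $h$, put $g=k_{h\sigma}$, $g_2=g*g$ and $W=1/(1+\delta)$. Under $\mathbb E_{xy}$, the variables $\delta(x)$ and $\delta(y)$ have means $tg(0)+tg(x-y)$, variances $tg_2(0)$ and covariance $tg_2(x-y)$. These hold up to $O(\sigma^2+(\sigma+|x-y|)/n_\sigma)$. Under $\mathbb E_x$ the term $tg(x-y)$ is absent from the mean.

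The third absolute moments are $O(\sigma^6+n_\sigma^{-3/2})$. The event $\delta<-1/2$ has probability at most $e^{-cn_\sigma}$, and it is negligible because $W\le Cn_\sigma$ at data points. Expanding to second order gives
$$\mathbb E_xW(x)\simeq1-tg(0)+tg_2(0),$$
$$\mathbb E_{xy}[W(x)W(y)]\simeq1-2tg(0)-2tg(x-y)+2tg_2(0)+tg_2(x-y),$$
with the errors just listed. Therefore, uniformly in $x$,
$$e(x)=t\,\big[k_\sigma-2k_\sigma*g+k_\sigma*g_2-g+g_2\big](0)+o(\sigma+1/n_\sigma)=\frac{\Lambda(h)}{n_\sigma\rho(x)}+o(\sigma+1/n_\sigma).\tag{6}$$
For $h=\infty$ we have $W=1$, and the last expression is immediate.

*The fluctuation.* We use the moment form of the Efron–Stein inequality [12]. If $Z^{(i)}$ is obtained from $Z=Z(X_1,\dots,X_n)$ by replacing $X_i$ with an independent copy $X_i'$, then for $q\ge2$
$$\|Z-\mathbb EZ\|_q\le C\sqrt q\,\Big\|\sum_i(Z-Z^{(i)})^2\Big\|_{q/2}^{1/2}.$$
Let $Z$ be a coordinate of $\eta'*\Gamma(z)$. Outside an event of probability $Cne^{-cn_\sigma}$, both samples have between $cn_\sigma$ and $Cn_\sigma$ points in every cube of a grid with side comparable to $\sigma$.

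In that case $\hat\rho$ is bounded above and below. Adding or deleting a point $x$ changes $\nu'$ by a measure dominated by $\frac Cn(\delta_x+g(\cdot-x)\mu_n)$, where the second term is absent for exact weights. It therefore changes $\eta'$ by a measure whose variation beyond distance $j\sigma$ from $x$ is at most $Ce^{-j}/n$, for every $j\ge0$. By (5),
$$\sum_i(Z-Z^{(i)})^2\le\frac C{n^2}\sum_i\Big[(|z-X_i|+\sigma)^{2-2N}+(|z-X_i'|+\sigma)^{2-2N}\Big]\le\frac{C\sigma^2L}{n_\sigma}.$$

Always, $Z$ and its gradient in $z$ are bounded by $n^C$. Since $n_\sigma\gg L^2$, the exceptional event is negligible for $q=L$. Markov's inequality and a net in $z$ now give
$$\|(\eta'-\mathbb E\eta')*\Gamma\|_\infty\le C\sigma L/\sqrt{n_\sigma}=o(\sigma).\tag{7}$$
The same argument with $q=2$ gives $\eta'(\mathbb T)=\int e+O_{\mathbb P}(n^{-1/2})=O(\sigma+1/n_\sigma)$.

Finally, $\eta=\nu'(\mathbb T)^{-2}\big(\eta'-\eta'(\mathbb T)\nu\big)$ and $\nu*\varphi_R=1+o(1)$. The lemma follows from (5), (6) and (7). ∎

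*Proof of Theorem 1.* If $\lambda$ is finite, then $\|\zeta_n-\lambda V\|_*\to0$. Lemma 2 applies, by lower semicontinuity of $TV$ and with the constant sequence $u_n=1_E$.

In case (b), let $V_0=\operatorname{sign}(\Lambda(h))\,V$, so that $\max V_0>0$. Apply Lemma 1(b) to arbitrarily small fixed balls around a maximum of $V_0$. This gives $-\min F_n\ge|\lambda_n|(\max V_0-o(1))$. On the other hand, Lemmas 1(a) and 4 show that every $S$ satisfies
$$-F_n(S)\le|\lambda_n|\,\frac{1-2m}{1-m}\Big(\frac1m\int_SV_0\,d\nu+o(1)\Big).$$
For optimal $S$ this forces $m\to0$ and $m^{-1}\int_SV_0\,d\nu\to\max V_0$. ∎

## 4 Removing self-affinities

For exact weights, the mean imbalance (6) comes entirely from the diagonal entries $A_{pp}$. This suggests setting them to zero. If $\rho$ is constant, doing so only subtracts a constant from $\mathsf{AA}$, so the results below then concern ordinary kernel K-means.

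Let $\mathcal W_n$ be the $\infty$-Wasserstein distance between Lebesgue measure on the two-dimensional torus and the empirical measure of $n$ uniform points. Section 5 shows that $\sqrt n\,\mathcal W_n/L^{3/4}$ converges in probability to a constant $\kappa\in(0,\infty)$; compare [10, 11].

**Theorem 2 (bias from fluctuations).** *Let $w_p=1/\rho(X_p)$, $A_{pp}=0$ and $n_\sigma/L\to\infty$.*

*(a) If $N\ge3$, the clustering converges to $F_0$.*

*(b) Let $N=2$, and suppose that*
$$\beta_n:=\frac{\sqrt{2\pi}\,\kappa\,(\log n)^{3/4}}{\sigma\sqrt n}\to\beta\in[0,\infty].$$
*If $\beta\ge\sqrt{\min\rho}$, the clustering collapses. If $\beta<\sqrt{\min\rho}$, it converges to*
$$F(E)=\frac1{|E|(1-|E|)}\int_{\partial^*E}\bigg[1-\Big(\frac{\beta\,(1-2|E|)}{\sqrt{\rho(x)}}\Big)^{4/3}\bigg]^{3/4}d\mathcal H^1(x).\tag{8}$$

### 4.1 Proof of Theorem 2

Let $\xi_n=\mu_n/\rho-1$, a signed measure with zero expectation. We first show that the imbalance is essentially linear in $\xi_n$.

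**Lemma 5.** *Condition (2) holds, and there are scalars $c_n\to1$ such that*
$$\big\|\zeta_n-c_n\,\xi_n*\varphi_R/(\tau\sigma)\big\|_*\to0.$$
*If $N\ge3$, or if $N=2$ and $\sigma\sqrt n\ge L^{3/2}$, then $\|\zeta_n\|_*\to0$.*

*Proof.* Condition (2) follows as in Lemma 4. Put $Y_p=\delta_{X_p}/\rho(X_p)-1$ and $\nu'=\mu_n/\rho$. Let $d'$ be the degrees computed with $\nu'$ and zero diagonal. Then
$$\eta':=\Big(d'-\frac{n-1}n\Big)\nu'=\frac{n-1}n\,k_\sigma*\xi_n+\pi,\qquad\pi=\frac1{n^2}\sum_{p\ne q}(k_\sigma*Y_q)\,Y_p.$$
Again $\eta=\nu'(\mathbb T)^{-2}(\eta'-\eta'(\mathbb T)\nu)$. A variance computation gives $\eta'(\mathbb T)=O_{\mathbb P}(n^{-1/2})=o(\sigma)$.

Each coordinate of $n^2\,\pi*\Gamma(z)$ has the form $\sum_{p\ne q}g(X_p,X_q)$. Here $g$ is a coordinate of $\Gamma(z-x)k_\sigma(x-y)/(\rho(x)\rho(y))$, centered in each variable. By the Giné–Latała–Zinn inequality [13], with probability at least $1-Ce^{-t}$ such a sum is at most
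$$C\big(n\|g\|_2\,t^{1/2}+n\|g\|_{\rm op}\,t+\sqrt n\,\|g\|_{\infty,2}\,t^{3/2}+\|g\|_\infty t^2\big)$$
in absolute value. The second norm is the operator norm on $L^2(\rho)$. The third is the largest $L^2(\rho)$ norm of a section in either variable.

By (5), the four norms are at most constant multiples of $\sqrt L\,\sigma^{1-N}$, $\sigma^{1-N}$, $\sigma^{1-3N/2}$ and $\sigma^{1-2N}$. Taking $t=CL$ and a net in $z$ gives $\|\pi*\Gamma\|_\infty\le C\sigma L/n_\sigma=o(\sigma)$.

The convolution with $k_\sigma$ can be dropped, because $\|u*k_\sigma-u\|_1\le C\sigma\,TV(u)$ and $\|\xi_n*\varphi_R\|_\infty\to0$. This proves the first claim. For the second, Bernstein's inequality gives
$$\|\xi_n*\Gamma\|_\infty\le C\|\Gamma\|_2\sqrt{L/n}+C\sigma^{1-N}L/n,$$
which is $o(\sigma)$ in both cases. ∎

Part (a) now follows from Lemma 2. Part (b) needs the following description of planar noise, which is proved in Section 5.

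**Proposition 1.** *Let $N=2$. On a suitable probability space there are smooth random vector fields $\hat B_n$ with the following properties.*

*(i) For every deterministic sequence $a_n\in[\sqrt{L/n},\,L^3/\sqrt n]$,*
$$\Big\|\frac{\sqrt n}{\kappa L^{3/4}}\,\xi_n*\varphi_{a_n}-\operatorname{curl}\big(\rho^{-1/2}\hat B_n\big)\Big\|_*\to0.$$

*(ii) For smooth $\alpha>0$, the functions $Z_n^\alpha=\operatorname{curl}(\alpha\hat B_n)$ satisfy $\limsup\|Z_n^\alpha\|_*\le\max\alpha$.*

*(iii) Let $\max\alpha<1$, and let $E$ have finite perimeter. If $u_n\to1_E$ in $L^1$ with bounded variation, then*
$$\liminf\Big(TV(u_n)-\int u_nZ_n^\alpha\Big)\ge G_\alpha(E):=\int_{\partial^*E}(1-\alpha^{4/3})^{3/4}\,d\mathcal H^1.$$
*The limit equals $G_\alpha(E)$ for some such sequence of indicator functions.*

*The exceptional events in (ii) and (iii) do not depend on $\alpha$ or $E$.*

*Proof of Theorem 2(b).* We have
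$$\big\|\zeta_n-\beta_n\operatorname{curl}(\rho^{-1/2}\hat B_n)\big\|_*=o(1+\beta_n).\tag{9}$$
If $\sigma\sqrt n\le L^{3/2}$, this follows from Lemma 5 and (i) with $a_n=R$. Otherwise both terms tend to zero.

Suppose that $\beta<\sqrt{\min\rho}$. Then $\limsup\|\zeta_n\|_*<1$. Apply Lemma 2, using (iii) with $\alpha=\beta(1-2|E|)\rho^{-1/2}$; the case $\alpha\equiv0$ is trivial. This gives (8).

Now suppose that $K_n:=\beta_n/\sqrt{\min\rho}\to K\in[1,\infty]$. Let $E$ be a disc of small fixed area $m$, centered at a minimum of $\rho$, and put $\alpha=(1-2m)\sqrt{\min\rho/\rho}$. On $\partial E$ we have $\alpha=1-O(m)$, so $G_\alpha(E)\le Cm^{5/4}$.

Take the sets $E_n$ provided by (iii). By lower semicontinuity, $P(E_n)\ge\sqrt m$ for large $n$. Lemma 1(b) and (9) give clusters of mass $m+o(1)$ for which the numerator of (1) is at most
$$P(E_n)-K_n\int_{E_n}Z_n^\alpha+o(K_n)\le K_n\Big(Cm^{5/4}-(1-1/K)\sqrt m+o(1)\Big).$$
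If $K>1$, letting $m\to0$ gives $\min F_n\to-\infty$, and Lemma 3 applies.

If $K=1$, the same bound gives $\limsup\min F_n\le0$. But now $\limsup\|\zeta_n\|_*\le1$. By Lemma 1(a) and (3), every cluster with mass in $[m_0,1/2]$ satisfies $F_n(S)\ge m_0P_n(S)\ge c(m_0)>0$ for large $n$. Such a cluster is not optimal. ∎

### 4.2 Breiman's bias on uniform data

For constant density, (8) can be minimized explicitly.

**Corollary 1.** *Consider ordinary kernel K-means on uniform data in dimension two, with $n\sigma^2\gg L$ and $\sqrt{2\pi}\,\mathcal W_n/\sigma\to\beta$ for a constant $\beta\in[0,\infty]$. The clustering collapses if and only if $\beta\ge1$. For $\beta<1$, each limiting cluster is a band or a disc whose area $m\in(0,1/2]$ minimizes*
$$\frac{2\min\{1,\sqrt{\pi m}\}}{m(1-m)}\Big[1-\big(\beta(1-2m)\big)^{4/3}\Big]^{3/4}.\tag{10}$$
*It is a minimizer of $F_0$ if and only if $\beta=0$. As $\beta\downarrow0$ it is a band with $1-2m\sim\beta^2/\sqrt8$. As $\beta\uparrow1$ it is a disc with $m\sim1-\beta$.*

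*Proof.* The isoperimetric sets of area at most $1/2$ in the square torus are discs and bands [17]. This gives (10).

For $\beta=0$ the unique minimum is $m=1/2$. Put $x=1-2m$. Near $x=0$, (10) equals $8-6(\beta x)^{4/3}+O(x^2)$, so $x=0$ is never optimal for $\beta>0$. The stationarity equations for bands and discs are, respectively,
$$\beta^{4/3}=\frac{2x^{2/3}}{1+x^2},\qquad\beta^{4/3}=\frac{1-3m}{(1-2m)^{1/3}(1-m+2m^2)}.$$
As $\beta\downarrow0$, the minimizers satisfy $x\to0$. As $\beta\uparrow1$, the minimum of (10) tends to zero, which forces $m\to0$. Expanding the two equations gives the stated asymptotics. ∎

## 5 Planar noise and the cost of a boundary

This section proves Proposition 1. By Stokes' theorem, the noise inside a cluster is a line integral along its boundary. We study the largest such integral along a short curve. In Sections 5.1, 5.2 and 5.4, $L$ is an arbitrary large parameter. Throughout, $\varepsilon=\sqrt{L\log L}$. The main terms have order $L^{3/4}$, so errors of order $\varepsilon$ are affordable.

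### 5.1 Optimal curves

Let $\xi$ be white noise on $\mathbb R^2$, and write $x^\perp=(-x_2,x_1)$. For $a\le b$ define
$$J_{a,b}(x)=x^\perp\int_a^b\varphi_t(x)\,\frac{dt}t,\qquad B_{a,b}=\xi*J_{a,b}.$$
Then $\operatorname{curl}J_{a,b}=\varphi_a-\varphi_b$, and $|J_{a,b}(x)|\le\min\{1/(2\pi|x|),\,C/a\}\,1_{|x|\le b}$. The fields $B_{a,b}$ are stationary, isotropic and additive over scales. Moreover $B_{ta,tb}(t\,\cdot)$ has the law of $B_{a,b}$.

Gaussian tails on a net of $e^{CL}$ points show that, with probability at least $1-e^{-2L}$,
$$|B_{a,b}(x)|\le C\sqrt{L(1+\log(b/a))},\qquad|\nabla B_{a,b}(x)|\le C\sqrt L/a\tag{11}$$
for all $|x|\le e^{3L}$ and $e^{-3L}\le a\le b\le2$. In particular, changing a cutoff by a factor $L^{O(1)}$ changes the field by $O(\varepsilon)$.

For $s,f\ge0$ define
$$H_s(f)=\mathbb E\sup_\gamma\int_\gamma\big(B_{e^{-s},1}+fe_1\big),\qquad T(s)=H_s(0),$$
where $\gamma$ ranges over curves from the origin of length at most 1. The function $H_s$ is 1-Lipschitz. It is nondecreasing, being the restriction of an even convex function. For $s\le L$ it satisfies $f\le H_s(f)\le f+CL$.

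**Lemma 6.** *Let $s\le L$, $b>0$ and $B=B_{be^{-s},b}$. There are deterministic numbers $\theta_s(f)\in[0,1]$ such that, with probability at least $1-e^{-L}$, the following hold for all $|x|\le be^{2L}$, $\ell\in[b/L^2,2b]$, $f\in[0,L^2]$ and unit vectors $e$.*

*(U) Every curve $\gamma$ from $x$ of length at most $\ell$ satisfies $\int_\gamma(B+fe)\le\ell\,(H_s(f)+C\varepsilon)$.*

*(E) Some curve $\gamma$ of length at most $\ell$ from $x$ to $x+\theta_s(f)\ell e$ satisfies $\int_\gamma(B+fe)\ge\ell\,(H_s(f)-C\varepsilon)$.*

*Proof.* By scaling take $b=1$. We first check that $\int_\gamma B$ has bounded variance when $\gamma$ has length at most 1. Close $\gamma$ by its chord. The integral around the loop is $\xi\big((\varphi_{e^{-s}}-\varphi_1)*w\big)$, where $w$ is the winding number and $\|w\|_2\le C\,TV(w)\le C$.

The integral along the chord is $\xi$ applied to a function supported within distance 1 of the chord. This function is bounded by $1/2$, because $J$ is tangential to circles about the origin and a segment subtends an angle of at most $\pi$. So the variance is bounded. By Gaussian concentration, any supremum of these integrals is sub-Gaussian about its mean, with a universal constant.

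Any such curve from the origin can be shrunk by the factor $1-e^{-4L}$ and then extended to end in a fixed $e^{-4L}$-net of the unit disc. This changes the integral negligibly. The net has $e^{CL}$ points. Hence it contains a point $z$ for which the expected supremum of $\int_\gamma B$ over curves ending at $z$ is at least $H_s(f)-f|z|-C\sqrt L$. Put $\theta_s(f)=|z|$.

By (11), we may replace $B$ by $B_{\ell e^{-s},\ell}$ at a cost $C\varepsilon\ell$. For fixed $(x,\ell,f,e)$, invariance and concentration then give (U) and (E) except with probability $e^{-c\varepsilon^2}$. Take a union bound over a net of $e^{CL}$ parameter values and over the $e^{CL}$ possible values of $\theta_s$. The remaining parameter values are reached by moving curves with small similarities, using (11). ∎

### 5.2 Composition of scales and affine symmetry

**Lemma 7.** *Let $s+s'\le L$, $f\le L$ and $1\le y\le2$. Then*
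$$\big|H_{s+s'}(f)-H_s(H_{s'}(f))\big|\le C\varepsilon,\tag{12}$$
$$H_s\big(y^3t-(t-f)/y\big)\le y^3t+C\varepsilon,\qquad\text{where }t=H_s(f).\tag{13}$$

*Proof.* By concentration, it suffices to bound the relevant suprema with high probability.

For (12), take $\ell$ comparable to $e^{-s'}/L$ with $1/\ell$ an integer. Put
$$B'=B_{e^{-s'},1}+fe_1,\qquad B''=B_{\ell e^{-s},\ell},\qquad t=H_{s'}(f).$$
By (11), the field defining $H_{s+s'}(f)$ is $B'+B''+O(\varepsilon)$, and $\ell|\nabla B'|\le1$.

*Upper bound.* Cut a curve $\gamma$ into $1/\ell$ arcs of length at most $\ell$. Their chords form a polygon $\Pi$ of length $|\Pi|\le1$. Apply (U) to $B''$ on each arc, with $e$ along its chord. Summing gives $\int_\gamma B''\le H_s(t)-t|\Pi|+C\varepsilon$. Applying (U) to $B'$, with length $\max\{|\Pi|,L^{-2}\}$, gives
$$\int_\gamma B'=\int_\Pi B'+O(1)\le t|\Pi|+C\varepsilon.$$
Add the two bounds.

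*Lower bound.* Let $\theta=\theta_s(t)$. By (E), some curve from the origin of length at most $\theta$ has $\int B'\ge\theta t-C\varepsilon$. If $\theta<L^{-2}$, the constant curve will do.

Mark points along this curve, each being the first at distance $\theta\ell$ from the preceding one. This gives at most $1/\ell$ steps. Replacing the curve by these steps changes $\int B'$ by $O(1)$. Append pairs of opposite steps of length $\theta\ell$ until the number of steps is $1/\ell$ or $1/\ell-1$.

Now replace each step by the arc that (E) provides for $B''$. The resulting curve has length at most 1 and satisfies $\int B''\ge H_s(t)-\theta t-C\varepsilon$. Its integral of $B'$ has again changed by $O(1)$. This proves (12).

For (13), write $a=e^{-s}$, $J=J_{a,1}$, $B=B_{a,1}$ and $Q=\operatorname{diag}(1/y,y)$. Since $\det Q=1$, the field $\tilde\xi=\xi\circ Q$ is white noise. Also $\int_{Q\gamma}B=\int_\gamma\tilde\xi*\tilde J$, where $\tilde J(x)=x^\perp\int_a^1\varphi_b(Qx)\,db/b$.

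Choose a smooth compactly supported field $Y$ with $\operatorname{curl}Y=\varphi\circ Q-\varphi$, and put $Y_a=a^{-1}Y(\cdot/a)$. Comparing curls gives
$$\tilde J-J=Y_a-Y+\nabla\chi$$
with $\chi$ supported in a fixed ball. The left side has no radial component, so integration along rays gives $|\chi|\le C$. Thus $\tilde\xi*Y_a$, $\tilde\xi*Y$ and $\tilde\xi*\chi$ have bounded variance, and they are $O(\sqrt L)$ on the unit disc. Uniformly over curves from the origin of length at most 1,
$$\int_\gamma\tilde\xi*J=\int_{Q\gamma}B+O(\sqrt L).$$

Parametrize $\gamma$ by arc length and let $c=\dot\gamma\cdot e_1$. Then
$$y|Q\dot\gamma|=\sqrt{1+(y^4-1)(1-c^2)}\le y^4-(y^4-1)c.$$
By (U),
$$\int_{Q\gamma}B\le\int\big(t|Q\dot\gamma|-fc/y\big)+C\varepsilon\le y^3t-\big(y^3t-(t-f)/y\big)\int c+C\varepsilon.$$
Since $\tilde\xi*J$ has the law of $B$, this proves (13). ∎

### 5.3 Comparison with the sample

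Here $L=\log n$. Put $a=L^3/\sqrt n$ and $s_n=\log(1/(16a))\sim L/2$. Let $B_n=\xi*J_{a,1/16}$, where $\xi$ is now white noise on $\mathbb T$. On discs of radius $1/8$ this field has the planar law. So, with probability tending to one, (11), (U) and (E) hold throughout $\mathbb T$ with $s=s_n$ and $\ell=1/L$.

We will use the following observation. If a smooth field $\Psi$ satisfies $\int_\gamma\Psi\le t\ell$ on all arcs of length $\ell$, then
$$\|\operatorname{curl}\Psi\|_*\le t.\tag{14}$$
Indeed, traversing a closed curve many times shows that $\oint\Psi$ is at most $t$ times its length. Now apply Stokes' theorem to level sets and use the coarea formula.

By (U) and (14), $\|\operatorname{curl}B_n\|_*\le T(s_n)+C\varepsilon$. Conversely, two arcs from (E) with $f=0$ and opposite directions form a loop. Testing against its winding number gives the reverse bound. Hence
$$\|\operatorname{curl}B_n\|_*=T(s_n)+O(\varepsilon).\tag{15}$$

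**Lemma 8.** *The noise $\xi$ can be coupled with the data so that, for every deterministic sequence $a_n\in[\sqrt{L/n},a]$,*
$$\big\|\sqrt n\,\xi_n*\varphi_{a_n}-\operatorname{curl}(\rho^{-1/2}B_n)\big\|_*=O_{\mathbb P}(\varepsilon).$$

*Proof.* Bernstein's inequality gives $\sqrt n\,\|\xi_n*J_{a_n,a}\|_\infty\le C\varepsilon+CL/(a_n\sqrt n)\le C\varepsilon$. So we may take $a_n=a$.

By Moser's theorem [15], a smooth diffeomorphism of $\mathbb T$ carries $\rho$ to the uniform density. Tusnády's theorem [14] couples the empirical process of $n$ uniform points in the unit square with a pinned Brownian sheet, so that their distribution functions differ uniformly by $O_{\mathbb P}(L^2/\sqrt n)$. Integrate by parts once in each variable and pull back by the diffeomorphism. This gives a white noise $\xi$ such that, for all smooth $\psi$ with $\int\psi\rho=0$,
$$\Big|\sqrt n\int\psi\,d\mu_n-\xi(\sqrt\rho\,\psi)\Big|\le O_{\mathbb P}(L^2/\sqrt n)\,\big(\|\nabla\psi\|_1+\|\nabla^2\psi\|_1\big).$$
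Take $\psi=(u*\varphi_a)/\rho$ with $\int u=0$. The last factor is at most $C\,TV(u)/a$. Writing $\alpha=\rho^{-1/2}$, we get $\|\sqrt n\,\xi_n*\varphi_a-(\alpha\xi)*\varphi_a\|_*\to0$.

The field $(\alpha\xi)*\varphi_a-\alpha\operatorname{curl}B_n$ has bounded pointwise variance, so it is uniformly $O(\sqrt L)$. Finally, $B_n=\nabla^\perp\psi_0$, where $\psi_0$ is the convolution of $\xi$ with a kernel having at most a logarithmic singularity. Hence $\|\psi_0\|_\infty=O(\sqrt L)$. The difference $\operatorname{curl}(\alpha B_n)-\alpha\operatorname{curl}B_n$ equals $\nabla\alpha\cdot\nabla\psi_0$, and an integration by parts bounds its $*$-norm by $O(\sqrt L)$. ∎

Leighton and Shor [6, 7] proved that the $\infty$-Wasserstein distance for $n$ uniform points in the unit square lies between two constant multiples of $L^{3/4}/\sqrt n$, with probability tending to one. The same holds for $\mathcal W_n$. The upper bound is immediate. For the lower bound, fold the torus onto the square by the map $x_i\mapsto2\operatorname{dist}(x_i,\mathbb Z)$, which is 2-Lipschitz and preserves measure.

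Take $\rho=1$. Transporting the data by at most $\mathcal W_n$ gives
$$\|\xi_n*\varphi_a\|_*\le\mathcal W_n(1+C\mathcal W_n/a).$$
In the other direction, let $a_n=L^{3/5}/\sqrt n$. Then $g=\xi_n*\varphi_{a_n}$ is uniformly $o(1)$. By duality, $g=\operatorname{div}v$ for some $v$ with $\|v\|_\infty=\|g\|_*$. After an arbitrarily slight mollification, the flow with velocity $-v/(1+tg)$, $0\le t\le1$, carries the density $1$ to $1+g$. So $\mathcal W_n\le a_n+(1+o(1))\|g\|_*$.

Combining these bounds with Lemma 8 and (15), we obtain
$$\sqrt n\,\mathcal W_n/T(s_n)\to1,\qquad cs^{3/4}\le T(s)\le Cs^{3/4}\quad\text{for large }s.\tag{16}$$
Values of $s$ between consecutive $s_n$ are covered by (11).

### 5.4 Solving the recursion

**Lemma 9.** *The ratio $T(s)/s^{3/4}$ has a positive limit as $s\to\infty$. Locally uniformly in $f\ge0$,*
$$H_s\big(fT(s)\big)/T(s)\to(1+f^{4/3})^{3/4}.\tag{17}$$

*Proof.* For large $L$ put $q=\lceil L^{1/10}\rceil$ and $s=L/(2q)$. Define $t_0=0$ and $t_{j+1}=H_s(t_j)$. By (12) and the Lipschitz property, $t_j=T(js)+O(q\varepsilon)=O(L^{3/4})$ for $j\le2q$.

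Put $D_j=t_{j+1}-t_j$ and $b_j=D_jt_{j+1}^{1/3}$. Note that $0\le D_j\le t_1$. For $j\ge1$, choose $y\in[1,2]$ with $y^3t_j-D_{j-1}/y=t_j$. Then (13), with $f=t_{j-1}$, gives
$$t_{j+1}\le y^3t_j+C\varepsilon,\qquad D_j\le D_{j-1}/y+C\varepsilon.$$
Since $D_{j-1}\le t_j$, it follows that $b_j\le b_{j-1}+C\varepsilon L^{1/4}$.

So for $q\le i\le2q$, the average of $b_0,\dots,b_{i-1}$ exceeds that of $b_0,\dots,b_{q-1}$ by at most $Cq\varepsilon L^{1/4}$. Comparison with a Riemann sum gives
$$t_i^{4/3}=\tfrac43\sum_{j<i}b_j+O(t_1t_i^{1/3})=\tfrac43\sum_{j<i}b_j+O(Lq^{-3/4}).$$
Writing $\Theta(z)=T(z)^{4/3}/z$, we conclude that
$$\Theta(is)\le\Theta(L/2)+Cq^2\varepsilon L^{-3/4}+Cq^{-3/4}\le\Theta(L/2)+CL^{-1/25}.$$
By (12) and (16), $T$ varies by $O(s^{3/4}+\varepsilon)$ between consecutive multiples of $s$. The same bound therefore holds for $\Theta(z)$ at every $z\in[L/2,L]$.

The errors are summable over dyadic $L$, so $\limsup\Theta\le\liminf\Theta$. The limit is positive by (16). Finally, (17) follows from (12) applied to $T(s+s')$ with $s'=f^{4/3}s$. The Lipschitz property makes the convergence locally uniform. ∎

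Together with (16), this shows that $\kappa$ exists and that $T(s_n)\sim\kappa L^{3/4}$.

### 5.5 Proof of Proposition 1

Put $\hat B_n=B_n/T(s_n)$. Part (i) follows from Lemma 8 and part (ii). The remaining arguments are deterministic, given (11), (U) and (E).

Recall that $\ell=1/L$. By (11), $\ell\|\hat B_n\|_\infty\to0$. So on an arc of length $\ell$ starting at $x$, smooth coefficients can be frozen at $x$ with an error $o(\ell)$. For a fixed smooth field $\Psi$, (U) and (17) give
$$\int_\gamma(\alpha\hat B_n+\Psi)\le\ell\Big[\big(\alpha(x)^{4/3}+|\Psi(x)|^{4/3}\big)^{3/4}+o(1)\Big].$$
Taking $\Psi=0$ and using (14) proves (ii).

*Lower bound in (iii).* Put $\psi=(1-\alpha^{4/3})^{3/4}$. If $|\Psi|\le\psi$, then (14) gives $\|Z_n^\alpha+\operatorname{curl}\Psi\|_*\le1+o(1)$. Hence
$$TV(u_n)-\int u_nZ_n^\alpha\ge\int u_n\operatorname{curl}\Psi-o(1)\to\int_E\operatorname{curl}\Psi.$$
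The supremum of the right side over such $\Psi$ is $G_\alpha(E)$.

*Construction in (iii).* By smooth approximation and a diagonal argument, we may assume that $E$ is smooth. The perimeters stay bounded in this argument, because $\limsup\|Z_n^\alpha\|_*<1$.

Walk along each component of the oriented boundary $\partial E$. At a point $x$, put
$$f=T(s_n)\psi(x)/\alpha(x),\qquad\theta=\theta_{s_n}(f),$$
and step to the next boundary point at distance $\theta\ell$. Comparing (E) with (U) at slope zero gives $f\theta\ge H_{s_n}(f)-T(s_n)-C\varepsilon$. By (17), $\theta$ is bounded away from zero. So there are $O(1/\ell)$ steps.

Replace the boundary piece of each step by the arc $\gamma$ from (E). By (17),
$$\operatorname{length}(\gamma)-\int_\gamma\alpha\hat B_n\le\psi(x)\,\theta\ell+o(\ell).$$
Keep the last incomplete piece of each component. It contributes $o(1)$.

The new closed curves bound an integer-valued function $w$. It equals $1_E$ plus the winding numbers of $O(1/\ell)$ loops, each of length $O(\ell)$. Thus $\|w-1_E\|_1=O(\ell)$, and summing the last display gives
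$$TV(w)-\int wZ_n^\alpha\le G_\alpha(E)+o(1).$$
Let $E_n=\{w\ge1\}$ and $w'=w-1_{E_n}$. By the coarea formula, $TV(w)=P(E_n)+TV(w')$. By (ii), $TV(w')-\int w'Z_n^\alpha\ge0$ for large $n$. Hence $1_{E_n}$ satisfies the same upper bound as $w$. Also $|E_n\triangle E|\le\|w-1_E\|_1\to0$. ∎

## 6 Discussion (equivalence of criteria)

Average cut and normalized cut converge to $F_0$ for all the weights considered here, whenever $n\sigma^N\gg\log n$. Within the bandwidth ranges of the two theorems, kernel K-means behaves as follows.

| Equalization | Limit criterion is $F_0$ | Clustering collapses |
|---|---|---|
| Parzen weights, $h<h_*$, nonconstant $\rho$ | $n\sigma^{N+1}\to\infty$ | $n\sigma^{N+1}\to0$, at maximal density |
| Parzen weights, $h>h_*$, or exact weights, nonconstant $\rho$ | $n\sigma^{N+1}\to\infty$ | $n\sigma^{N+1}\to0$, at minimal density |
| Exact weights, zero diagonal, $N\ge3$ | always | never |
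| Exact weights, zero diagonal, $N=2$ | $\beta=0$ | $\beta\ge\sqrt{\min\rho}$ |

Scott's bandwidth $n^{-1/(N+4)}$ lies above all these thresholds. At that bandwidth, Theorem 1 proves the equivalence asserted in [1]. The equivalence fails for sparse graphs: adaptive weights need more than about $n^{1/(N+1)}$ effective neighbors per point, while cuts need only slightly more than $\log n$.

Corollary 1 also limits what an adaptive kernel built from the true density can achieve. If a map $\Phi$ carries $\rho$ to the uniform density, then $k_\sigma(\Phi(x)-\Phi(y))$ is an ideal equalizing kernel. In the plane it has exactly the bias described in the corollary. Equalizing the empirical degrees exactly is a stronger requirement. It gives $\eta=0$, and then (1) is the average cut.

The theorems concern global optima with two clusters, the Gaussian kernel, and a domain without boundary. They do not describe the local optima found by Lloyd's algorithm, and they leave the single ratio $h=h_*$ untreated.

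## 7 Conclusions

Density equalization removes the bias of kernel K-means only when the imbalance left by sampling is small compared with the cut. For inverse-density weights the dividing scale is $n^{-1/(N+1)}$, and the choice of density estimator decides the direction of the bias below it. In the plane, sampling fluctuations alone cause collapse at a sharp bandwidth of order $(\log n)^{3/4}/\sqrt n$. At both thresholds, kernel K-means has an explicit continuum limit that differs from that of normalized cut.

## References

[1] D. Marin, M. Tang, I. Ben Ayed, Y. Boykov. Kernel clustering: density biases and solutions. arXiv:1705.05950.

[2] J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE Trans. PAMI* 22 (2000).

[3] L. Breiman. Technical note: some properties of splitting criteria. *Machine Learning* 24 (1996).

[4] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, X. Bresson. Consistency of Cheeger and ratio graph cuts. *J. Mach. Learn. Res.* 17 (2016).

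[5] T. Müller, M. D. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. arXiv:1805.08669.

[6] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9 (1989).

[7] P. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6 (1986).

[8] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. arXiv:2011.08768.

[9] F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471.

[10] X. Cheng, F. Otto, M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

[11] X. Cheng, F. Otto, M. Palmieri, A. Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

[12] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33 (2005).

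[13] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* (2000).

[14] G. Tusnády. A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* 8 (1977). See also N. Castelle, F. Laurent-Bonvalot, Strong approximations of bivariate uniform empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* 34 (1998).

[15] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120 (1965).

[16] A. C. Ponce. A new approach to Sobolev spaces and connections to Γ-convergence. *Calc. Var. PDE* 19 (2004).

[17] H. Howards, M. Hutchings, F. Morgan. The isoperimetric problem on surfaces. *Amer. Math. Monthly* 106 (1999).
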